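# The number of nonlinearities in a quadratic Brunovsky form

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linearly controllable quadratic control systems with $n\ge2$ states and a single input, we ask how few scalar nonlinearities can remain, up to second order, after a change of coordinates and feedback. The usual quadratic Brunovsky forms generically keep at least $n-2$. We show that about $\sqrt{2n}$ suffice for every system, and we determine the minimum exactly for generic systems, in both continuous and discrete time. For a generic continuous system under the transformations of Kang and Krener, it is the least $c$ with $2(c+1)^2\ge n$. For every system, we express by ranks of Hankel matrices the minimum attainable after an arbitrarily small perturbation. The unperturbed minimum exceeds it by at most a logarithmic factor, and such a factor can occur. Finally, an algorithm and two examples are given.

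## 1. Introduction

A linearly controllable system with a single input and $n\ge 2$ states can be written, after a linear change of coordinates and a linear feedback, as
$$
\sigma\xi=A\xi+b\mu+f(\xi,\mu)+O(\xi,\mu)^3. \tag{1.1}
$$
Here $\sigma\xi$ means $\dot\xi$ in continuous time and $\xi(t+1)$ in discrete time, and $A\xi+b\mu=(\xi_2,\dots,\xi_n,\mu)^T$ is the linear Brunovsky form [2]. The components $f_1,\dots,f_n$ of $f$ are real quadratic forms. They are assumed *admissible*: in continuous time they have no $\mu^2$ term, and in discrete time they are arbitrary.

Two such systems are *quadratically equivalent* if one is carried into the other, up to terms of order three, by
$$
\xi=x+P(x),\qquad \mu=\nu-Q(x,\nu), \tag{1.2}
$$
where $P_1,\dots,P_n$ and $Q$ are quadratic forms. The *full* transformations allow any admissible $Q$, as in Kang and Krener [7]. The *simplified* transformations of Jin [6] require $Q$ to depend on $x$ alone. We treat all cases together by putting
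$$
N=\begin{cases}n&\text{(full)},\\ n+1&\text{(simplified)},\end{cases}
\qquad
l_0=\begin{cases}1&\text{(continuous)},\\ 0&\text{(discrete)}.\end{cases}
$$

Kang and Krener reduced continuous systems to quadratic Brunovsky forms. Jin computed the two types, made of squares and of bilinear terms, and a bilinear form for discrete systems, choosing them to have few nonzero terms. Discrete normal forms were also studied in [1, 8], normal forms of higher order in [10], and normal forms defined by an inner product in [11].

We count something other than monomials. Consider the equivalent systems of the form
$$
\sigma x=Ax+b\nu+\sum_{k=1}^{c}v_k\,q_k(x,\nu)+O(x,\nu)^3, \tag{1.3}
$$
with $v_k\in\mathbb R^n$ and admissible $q_k$. To second order, (1.3) is a linear system connected to $c$ scalar nonlinearities. We call the least possible $c$ the *rank* of (1.1). The *border rank* is the least $c$ for which $f$ is a limit of admissible quadratic parts of systems of rank at most $c$. A property is *generic* if it holds for all $f$ outside a proper algebraic subset.

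The forms in [6, 7] generically have between $n-2$ and $n$ linearly independent components. We have not found the rank studied elsewhere. The nearest problem in control is Marino's largest feedback linearizable subsystem [9], which concerns exact partial linearization. We prove the following.

1. The border rank of every system is $\max_l\lceil\rho_l/(l+1)\rceil$, where the $\rho_l$ are ranks of stacked Hankel matrices of its quadratic invariants (Theorem 3.6).
2. The rank of a generic system is the least $c\ge0$ with $2(c+1)(c+l_0)\ge N$. In case of equality, the span of the $v_k$ is generically unique, modulo $b$ for full transformations (Theorem 3.7).
3. The rank $c$ of every system satisfies $c(c+1)<2N$. For $1\le\beta\le\sqrt N$, the largest rank among systems of border rank at most $\beta$ is $\log(N/\beta^2)/\log(1+1/\beta)+O(\beta)$ (Theorems 4.1 and 4.2).

For instance, under full transformations a generic continuous system with 8, 18 or 50 states needs exactly 1, 2 or 4 nonlinearities.

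The method has three steps. First, we write the invariants as linear functionals on polynomials. Second, we show that a form (1.3) corresponds to a linear Brunovsky form with $c+1$ inputs that is compatible with these functionals. Third, we construct such linear forms. The algebra behind the last two steps is that of level algebras in two variables [3, 5]. In particular, the proof of Theorem 3.6 adapts the argument of Iarrobino's closure theorem for Hilbert function strata [5, Theorem 2.32].

Section 2 recalls the linear theory. Section 3 treats the border rank and the generic rank, and Section 4 the rank of an arbitrary system. Section 5 contains the algorithm and the examples, and Section 6 concludes.

## 2. Review: the linear Brunovsky form with several inputs

We use Brunovský's theorem [2] in the following form. Let $(\hat A,B)$ be controllable, with $B$ of full column rank $c+1$. Then there are row vectors $h_0,\dots,h_c$ and integers $\kappa_i\ge1$ such that the rows $h_i\hat A^a$ $(0\le a<\kappa_i)$ form a basis, and $h_i\hat A^aB=0$ for $a\le\kappa_i-2$.

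Let $R_d$ be the space of real polynomials in $z$ of degree at most $d$.

**Definition 2.1.** A *chain basis* with *heads* $h_0,\dots,h_c$ and *lengths* $\kappa_0,\dots,\kappa_c\ge1$ is a basis of $R_{N-1}$ of the form $\{z^ah_i:0\le a<\kappa_i\}$. It is *balanced* if the lengths differ by at most one. Its *associated space* is
$$
W=\operatorname{span}\{z^ah_i:0\le a\le\kappa_i-2\}.
$$
Note that $\sum\kappa_i=N$, that $h_i\in R_{N-\kappa_i}$, and that $W$ has codimension $c$ in $R_{N-2}$.

For any subspace $W\subset R_{N-2}$ and $0\le l\le N-2$, write
$$W_l=\{h\in R_{N-2-l}:hR_l\subset W\}.$$

**Lemma 2.2.** *Every subspace $W\subset R_{N-2}$ of codimension $c$ is associated with a chain basis having $c+1$ chains. For any such basis,*
$$
W_l=\operatorname{span}\{z^ah_i:0\le a\le\kappa_i-2-l\}. \tag{2.1}
$$

*Proof.* Identify a polynomial in $R_{N-1}$ with its row of coefficients, and let $(\hat A,\hat b)$ be the Brunovsky pair of size $N$. For $h\in R_{N-2}$ we have $h\hat b=0$ and $h\hat A=zh$. Choose an $N\times(c+1)$ matrix $B$ with left kernel $W$. Its image contains $\hat b$, so $(\hat A,B)$ is controllable. The rows given by Brunovský's theorem satisfy $h_i\hat A^a\in W$ for $a\le\kappa_i-2$. Hence $h_i\hat A^a=z^ah_i$ for $a<\kappa_i$, and we have a chain basis. Its associated space is $W$, by dimension.

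We prove (2.1) by induction, the case $l=0$ being the definition. If $h\in W_l$, then $h,zh\in W_{l-1}$. Write $h=\sum p_ih_i$ with $\deg p_i\le\kappa_i-1-l$. Then $\sum zp_ih_i$ is the expansion of $zh$ in the chain basis, so also $\deg zp_i\le\kappa_i-1-l$. This gives one inclusion, and the other is immediate. ∎

## 3. Computation of the border rank and the generic rank

### 3.1. Quadratically equivalent systems

We encode quadratic forms by polynomials in two variables, as is done for quadratic differential forms [12].

**Definition 3.1.** Put $x_{n+1}=\nu$. We identify $x_jx_k$ with $\frac12(s_1^{j-1}s_2^{k-1}+s_1^{k-1}s_2^{j-1})$ and extend linearly. We set
$$
(\lambda,\pi)=\begin{cases}(s_1+s_2,\ s_1s_2)&\text{(continuous)},\\ (s_1s_2,\ s_1+s_2)&\text{(discrete)}.\end{cases}
$$

**Properties of the identification.**

1. The degree in $s_1$ of a symmetric polynomial equals its total degree in $(\lambda,\pi)$. Thus the forms in $(x,\nu)$ are the polynomials in $(\lambda,\pi)$ of total degree at most $n$. The forms in $x$ alone are those of total degree at most $n-1$.
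2. In continuous time $x_j^2=\pi^{j-1}$, and a form is admissible exactly when it has no $\pi^n$ term.
3. Let $p$ be a form in $x$. Its derivative (continuous) or its next value (discrete) along $\sigma x=Ax+b\nu$ is $\lambda p$.

Expand $f_i=\sum_{l=0}^n\sum_{a=0}^l f_{i,l,a}\,\pi^{n-l}\lambda^a$, and define
$$
\gamma_{l,j}=\sum_{a=0}^{l}f_{j+a,\,l,\,a},\qquad 0\le l\le N-2,\quad 1\le j\le N-1-l. \tag{3.1}
$$
We regard $\gamma_l$ as the functional on $R_{N-2-l}$ with $\gamma_l(z^{j-1})=\gamma_{l,j}$. In continuous time $\gamma_0=0$.

The next theorem restates the known classification [6, 7, 8]. We include the proof because the algorithm uses it.

**Theorem 3.2.** *Two systems are quadratically equivalent if and only if they have the same $\gamma_l$. The functionals $\gamma_{l_0},\dots,\gamma_{N-2}$ can be prescribed arbitrarily, and they are realized by*
$$
f_j=\sum_{l=l_0}^{N-1-j}\gamma_{l,j}\,\pi^{n-l}. \tag{3.2}
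$$

*Proof.* Substituting (1.2) into (1.1) gives the new quadratic part
$$
\bar f_i=f_i+P_{i+1}-\lambda P_i\quad(i<n),\qquad \bar f_n=f_n-Q-\lambda P_n. \tag{3.3}
$$
With $\Gamma=\sum_i\lambda^{n-i}f_i$ and $\bar\Gamma=\sum_i\lambda^{n-i}\bar f_i$, this implies
$$
\bar\Gamma-\Gamma=-Q-\lambda^nP_1. \tag{3.4}
$$
Conversely, assume (3.4), and define $P_{i+1}=\lambda P_i+\bar f_i-f_i$ for $i<n$. Then
$$
\lambda^{n-i}P_{i+1}=-Q-\sum_{j>i}\lambda^{n-j}(\bar f_j-f_j).
$$
The right side has total degree at most $2n-i-1$, so $P_{i+1}$ is a form in $x$ alone. The case $i=n-1$ is the last equation of (3.3). Thus equivalence amounts to the solvability of (3.4).

The coefficient of $\pi^{n-l}$ in $\Gamma$ is a polynomial in $\lambda$ of degree at most $n-1+l$, and it vanishes if $l<l_0$. For $l\ge l_0$, the term $\lambda^nP_1$ changes freely its coefficients of degree at least $n$, and $Q$ changes freely those of degree at most $l+n-N$. The coefficients that cannot be changed are those of $\lambda^{n-j}$ with $1\le j\le N-1-l$, and these are the $\gamma_{l,j}$. The last assertion follows from (3.1). ∎

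**Remarks.** In continuous time, (3.2) is the type I Brunovsky form, and $\gamma_{l,j}$ is the coefficient of $x_{n+1-l}^2$ in its $j$th equation.

### 3.2. A necessary and sufficient condition for the form (1.3)

We let $v\in\mathbb R^n$ act on $R_{N-2}$ by sending $z^{j-1}$ to the $j$th entry of $v$. For full transformations this ignores the component of $v$ along $b$.

**Lemma 3.3.** *Let $v_1,\dots,v_c\in\mathbb R^n$ have common kernel $W\subset R_{N-2}$. The following are equivalent.*

*(i) System (1.1) is equivalent to (1.3) with these $v_k$ and some admissible $q_k$.*

*(ii) There are $q_{kl}\in R_l$ such that*
$$
\gamma_l(h)=\sum_{k=1}^c v_k(q_{kl}h),\qquad h\in R_{N-2-l},\quad 0\le l\le N-2. \tag{3.5}
$$

*(iii) For each $l$, the functional $\gamma_l$ vanishes on $W_l$.*

*Proof.* An admissible form is $q_k=\sum_{l\ge l_0}\pi^{n-l}q_{kl}(\lambda)$ with arbitrary $q_{kl}\in R_l$. By (3.1), the invariants of $\sum v_kq_k$ are the right sides of (3.5). In continuous time we may take $q_{k0}=0$ in (ii), since $\gamma_0=0$. So (i) and (ii) are equivalent by Theorem 3.2.

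The functionals $h\mapsto v_k(qh)$, with $q\in R_l$, have common kernel $W_l$ and therefore span its annihilator. So (ii) and (iii) are equivalent. ∎

**Definition 3.4.** For $0\le l\le N-2$, let $H_l$ be the matrix with rows
$$
(\gamma_{m,a+1},\ \gamma_{m,a+2},\ \dots,\ \gamma_{m,a+N-1-l}),\qquad l_0\le m\le l,\quad 0\le a\le l-m.
$$
Let $\rho_l=\operatorname{rank}H_l$ and $\rho_{-1}=0$. For $1\le\kappa\le N$, let
$$
\Omega_\kappa=\{h\in R_{N-\kappa}:\ \gamma_m(z^ah)=0\text{ for all }m,a\ge0\text{ with }m+a\le\kappa-2\}.
$$
A chain basis is *adapted* to the system if $h_i\in\Omega_{\kappa_i}$ for all $i$.

**Properties of $H_l$ and $\Omega_\kappa$.**

1. The matrix $H_l$ has $N-1-l$ columns and $p_l=(l+1)(l+2-2l_0)/2$ rows.
2. For $\kappa\ge2$ we have $\Omega_\kappa=\ker H_{\kappa-2}$ and $R_1\Omega_\kappa\subset\Omega_{\kappa-1}$. For all $\kappa$ we have $\dim\Omega_\kappa=N-\kappa+1-\rho_{\kappa-2}$.
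3. If the rank of the system is at most $c$, then $\rho_l\le c(l+1)$. Indeed, by (3.5) every row of $H_l$ is a combination of the functionals $h\mapsto v_k(z^jh)$ with $0\le j\le l$.

**Theorem 3.5.** *The space associated with a chain basis satisfies condition (iii) of Lemma 3.3 if and only if the basis is adapted. Consequently, the rank of (1.1) is one less than the least number of chains in an adapted chain basis.*

*Proof.* By (2.1), condition (iii) says that $\gamma_l(z^ah_i)=0$ whenever $l+a\le\kappa_i-2$. This is the condition $h_i\in\Omega_{\kappa_i}$. The second statement follows from Lemmas 2.2 and 3.3. ∎

### 3.3. Computation of the border rank

We need the graded Hilbert–Burch theorem [4, Theorem 20.15] for $S=\mathbb R[z,w]$. A proper homogeneous ideal $J$ of finite codimension has a minimal free resolution
$$
0\to\bigoplus_{j=1}^{p}S(-a'_j)\xrightarrow{\ \Theta\ }\bigoplus_{i=0}^{p}S(-a_i)\to J\to0, \tag{3.6}
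$$
in which the generators of $J$ are the signed maximal minors of $\Theta$. Conversely, suppose that the maximal minors of a homogeneous matrix of this format have no common zero in $\mathbb P^1(\mathbb C)$. Then the corresponding complex resolves the ideal they generate.

**Theorem 3.6.** *The border rank of (1.1) equals*
$$
\beta=\max_{0\le l\le N-2}\left\lceil\frac{\rho_l}{l+1}\right\rceil .
$$
*Moreover, (1.1) is a limit of systems that have a balanced adapted chain basis with $\beta+1$ chains.*

*Proof.* The inequalities in Property 3 pass to limits, so the border rank is at least $\beta$. By Theorem 3.5, it remains to prove the last statement. If $\beta=0$, all $\gamma_l$ vanish and the single chain with head $1$ is adapted. Otherwise $1\le\beta\le N-1$. Let $\kappa_0,\dots,\kappa_\beta\ge1$ have sum $N$ and differ by at most one.

*First, we find an ideal with the right Hilbert function.* Identify $R_d$ with $S_d$ by homogenization. Put $I_d=\Omega_{N-d}$ for $0\le d\le N-1$, and $I_d=S_d$ for $d\ge N$. By Property 2, $I=\bigoplus I_d$ is an ideal, and
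$$
\dim I_d\ge\theta_d:=\max\{0,\ (\beta+1)(d+1)-\beta N\},\qquad d\le N-1.
$$
The sequence $\theta_d$ is convex, vanishes for $d\le0$, and has $\theta_{N-1}=N=\dim S_{N-1}$.

Choose a homogeneous ideal $J\subset I$ that is minimal subject to $\dim J_d\ge\theta_d$ for all $d\le N-1$. We claim that equality holds throughout. If not, let $d$ be the least degree with $\dim J_d>\theta_d$. Then $d\le N-2$. Since $zwJ_{d-2}\subset zJ_{d-1}\cap wJ_{d-1}$,
$$
\dim S_1J_{d-1}\le2\theta_{d-1}-\theta_{d-2}\le\theta_d<\dim J_d .
$$
Replacing $J_d$ by a hyperplane containing $S_1J_{d-1}$ gives a smaller ideal satisfying the same inequalities, a contradiction.

Because the $\kappa_i$ differ by at most one, $\theta_d=\sum_i\max\{0,d+1-N+\kappa_i\}$. Also $J_d=S_d$ for $d\ge N-1$. Hence
$$
\sum_d(\dim J_d)\,u^d=\frac{\sum_iu^{N-\kappa_i}-\beta u^N}{(1-u)^2}. \tag{3.7}
$$

*Second, we deform $J$.* Compare (3.7) with the Hilbert series given by (3.6). There is a multiset $D$ such that the $a_i$ are the numbers $N-\kappa_i$ together with $D$, and the $a'_j$ are $\beta$ copies of $N$ together with $D$. Pair the rows and columns of $\Theta$ belonging to $D$ according to degree. Add $\varepsilon$ to each paired entry, which has degree zero. Let $J^\varepsilon$ be generated by the maximal minors of the new matrix.

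For small $\varepsilon$ these minors still have no common projective zero, so $J^\varepsilon$ also satisfies (3.7). Each $J^\varepsilon_d$ is the image of a linear map of constant rank that depends continuously on $\varepsilon$. Therefore $J^\varepsilon_d\to J_d$.

Since (3.6) is minimal, the entries of $\Theta$ of degree at most zero vanish. The new $D\times D$ block, ordered by degree, is thus triangular with diagonal entries $\varepsilon$. For $\varepsilon\ne0$ it is invertible over $S$, so the generators belonging to $D$ are redundant. Hence $J^\varepsilon$ is generated by $\beta+1$ forms $h_i$ of degrees $N-\kappa_i$. The $N$ polynomials $z^ah_i$ $(0\le a<\kappa_i)$ span $J^\varepsilon_{N-1}=R_{N-1}$, so they form a balanced chain basis.

*Third, we deform the system.* Let $\gamma_l^\varepsilon$ be the orthogonal projection of $\gamma_l$ onto the annihilator of $J^\varepsilon_{N-2-l}$. Since $\gamma_l$ annihilates $I_{N-2-l}\supset J_{N-2-l}$, we have $\gamma^\varepsilon_l\to\gamma_l$. In continuous time $\gamma_0^\varepsilon=0$. Add to $f$ the quadratic part (3.2) built from $\gamma^\varepsilon-\gamma$. The resulting systems converge to (1.1) and have invariants $\gamma^\varepsilon$. As $h_i\in J^\varepsilon$, the chain basis just found is adapted to them. ∎

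### 3.4. Computation of the generic rank

**Theorem 3.7.** *Let $c_N$ be the least integer $c\ge0$ with $2(c+1)(c+l_0)\ge N$.*

*(a) Every system has border rank at most $c_N$.*

*(b) A generic system has rank and border rank equal to $c_N$, and has a balanced adapted chain basis with $c_N+1$ chains.*

*(c) Suppose $N=2(c_N+1)(c_N+l_0)$. For a generic system, the span of the $v_k$ is the same in all forms (1.3) with $c=c_N$. For full transformations the span is taken modulo $b$.*

*Proof.* We first show that generically
$$
\rho_l=\min\{p_l,\ N-1-l\}\quad\text{for all }l. \tag{3.8}
$$
It suffices to give one example for each $l$. If $\gamma_m$ is a unit vector, its rows in $H_l$ are the unit vectors in a window of $l-m+1$ consecutive positions, cut off at the last column. The window can start at any column. Placing the windows side by side, until either windows or columns run out, gives (3.8).

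Fix $c\ge0$ and put $\kappa=2(c+l_0)$. Then
$$
p_l\le c(l+1)\iff l\le\kappa-2,\qquad N-1-l\le c(l+1)\iff N\le(c+1)(l+1).
$$
If $N\le(c+1)\kappa$, each $l$ satisfies one of these two conditions. If $N>(c+1)\kappa$, both fail at $l=\max\{0,\kappa-1\}\le N-2$. Theorem 3.6 now gives (a), and shows that the border rank is exactly $c_N$ under (3.8).

The systems having a balanced adapted chain basis with $c_N+1$ chains form a semialgebraic set. By Theorem 3.6, its closure contains all systems satisfying (3.8), so it is dense. Its complement is semialgebraic with empty interior, and hence lies in a proper algebraic subset. This proves (b).

For (c), take $c=c_N$, so that $N=(c+1)\kappa$, and assume (3.8). Then $\rho_{\kappa-2}=c(\kappa-1)$, which gives $\dim\Omega_\kappa=c+1$. For $l\ge\kappa-1$ the matrix $H_l$ has full column rank, so $\Omega_{\kappa'}=0$ for $\kappa'>\kappa$. An adapted basis with $c+1$ chains therefore has all lengths equal to $\kappa$, and its heads form a basis of $\Omega_\kappa$. The common kernel of the $v_k$ in a minimal form has codimension $c$. By Theorem 3.5 it must be the span of $R_{\kappa-2}\Omega_\kappa$, which depends only on the system. ∎

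**Remarks.** The generic rank is the least $c$ satisfying the relevant inequality below.

| | full transformations | simplified transformations |
|---|---|---|
| continuous | $2(c+1)^2\ge n$ | $2(c+1)^2\ge n+1$ |
| discrete | $2c(c+1)\ge n$ | $2c(c+1)\ge n+1$ |

## 4. Bounds for the rank of an arbitrary system

For an integer $\beta$ with $1\le\beta\le\sqrt N$, put
$$
\Lambda=\frac{\log(N/\beta^2)}{\log(1+1/\beta)}.
$$

### 4.1. Construction of an adapted chain basis

**Theorem 4.1.** *The rank $c$ of every system (1.1) satisfies $c(c+1)<2N$. If the border rank is at most $\beta$, where $1\le\beta\le\sqrt N$, then also*
$$c<\Lambda+\sqrt2\,\beta+1.$$

*Proof.* Choose $z_0\in\mathbb R$ at which none of the Wronskians of the nonzero spaces $\Omega_\kappa$ vanishes. Each $\Omega_\kappa$ then contains polynomials vanishing at $z_0$ to each exact order $0,1,\dots,\dim\Omega_\kappa-1$.

Start with $M=N$. While $M>0$, take the largest $\kappa\in\{1,\dots,N\}$ with
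$$
\kappa+\rho_{\kappa-2}\le M. \tag{4.1}
$$
The value $\kappa=1$ always qualifies. By (4.1), $\dim\Omega_\kappa\ge N-M+1$. Choose a head $h\in\Omega_\kappa$ of exact order $N-M$ at $z_0$, give it length $\kappa$, and replace $M$ by $M-\kappa$.

When $M$ reaches zero, the polynomials $(z-z_0)^ah_i$ $(0\le a<\kappa_i)$ have the distinct orders $0,\dots,N-1$ at $z_0$. So we have built an adapted chain basis, and $c+1$ is at most the number of steps.

Let $T_j=j(j+1)/2$. By Property 1 of $H_l$, we have $\kappa+\rho_{\kappa-2}\le T_\kappa$. If $M=T_j$, then $\kappa=j$ qualifies in (4.1). If $T_{j-1}<M<T_j$, then $\kappa=j-1$ qualifies. In both cases the next value of $M$ is at most $T_{j-1}$. Hence at most $j$ steps remain once $M\le T_j$. Taking the least $j$ with $T_j\ge N$ gives $T_c<N$.

If the border rank is at most $\beta$, then $\rho_{\kappa-2}\le\beta(\kappa-1)$, and $\kappa=\lceil M/(\beta+1)\rceil$ qualifies. Each step therefore multiplies $M$ by at most $\beta/(\beta+1)$. After at most $\lceil\Lambda\rceil$ steps we have $M\le\beta^2\le T_{\lceil\sqrt2\beta\rceil}$. Thus $c+1\le\lceil\Lambda\rceil+\lceil\sqrt2\beta\rceil$. ∎

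### 4.2. Systems of large rank

**Theorem 4.2.** *Let $\beta\ge1$ be an integer, and let $E=\lfloor(N-1)/(\beta+1)\rfloor$. Put $f_{\beta l}=\pi^{n-l}$ for $1\le l\le E$, and let the other components of $f$ vanish. This system has border rank at most $\beta$, and its rank $c$ satisfies*
$$
\Bigl(1+\frac1\beta\Bigr)^{c+1}\ge1+\frac{N}{\beta(\beta+1)}. \tag{4.2}
$$

*Proof.* For $1\le l\le E$, the functional $\gamma_l$ extracts the coefficient of $z^{\beta l-1}$. The other invariants vanish. Only the first $\beta l$ columns of $H_l$ can be nonzero, so Theorem 3.6 bounds the border rank by $\beta$.

Let $h\in\Omega_\kappa$, and suppose $p=\kappa-1-\beta>0$. For $1\le l\le\min\{p,E\}$ we have $\gamma_l(z^ah)=0$ for $0\le a\le\beta-1$. Therefore $z^{\beta\min\{p,E\}}$ divides $h$. If $p>E$, then
$$\deg h\le N-1-\beta-p<N-1-\beta-E\le\beta E,$$
and $h=0$. In either case $z^{\beta p}$ divides $h$.

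Take an adapted chain basis with lengths $\kappa_0\ge\dots\ge\kappa_c$. Put $M_i=N-\kappa_0-\dots-\kappa_i$, so that $M_{-1}=N$ and $M_c=0$. We claim that
$$M_i\ge\beta(\kappa_i-1-\beta).$$
This is trivial unless the right side is positive. In that case the first $i+1$ chains consist of $N-M_i$ independent multiples of $z^{\beta(\kappa_i-1-\beta)}$ in $R_{N-1}$, which proves the claim.

Since $M_{i-1}=M_i+\kappa_i$, we obtain
$$
M_{i-1}+\beta(\beta+1)\le\Bigl(1+\frac1\beta\Bigr)\bigl(M_i+\beta(\beta+1)\bigr).
$$
Iterating over $i=0,\dots,c$ gives (4.2). ∎

**Remarks.** In continuous time the nonlinear equations of this system are $\dot\xi_{\beta l}=\xi_{\beta l+1}+\xi_{n+1-l}^2$.

For $\beta\le\sqrt N$, inequality (4.2) implies $c\ge\Lambda-2$. So the second bound in Theorem 4.1 is sharp up to an additive $O(\beta)$. In particular, a system of border rank one can have rank $\log_2N+O(1)$.

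Taking $\beta=\lfloor\sqrt N/2\rfloor$ in (4.2) gives $c\ge(\frac12\ln5-o(1))\sqrt N$, where $\frac12\ln 5>0.80$. For large $N$ the largest rank thus exceeds the generic rank $\sqrt{N/2}+O(1)$ by a constant factor.

### 4.3. Discussions

The rank also counts missing actuators. Call a control-affine system *quadratically linearizable* if a quadratic change of coordinates and a quadratic feedback, affine in the inputs, remove all its quadratic terms.

**Corollary 4.3.** *In continuous time and for full transformations, the rank of (1.1) is the least number of terms $g_k(\xi)u_k$, with smooth $g_k$ and new inputs $u_k$, whose addition makes the system quadratically linearizable.*

*Proof.* Given (1.3), let $g_k$ be the vector field equal to $v_k$ in the coordinates $x$. The feedback $u_k=u_k'-q_k(x,\nu)$ removes the quadratic terms.

Conversely, suppose that $c$ added inputs suffice. Quadratic feedback changes the quadratic part only within $\operatorname{span}\{b,g_1(0),\dots,g_c(0)\}$. So the change of coordinates alone must bring the quadratic part into this span. Set all $u_k=0$, and remove the term along $b$ by a choice of $Q$. The result has the form (1.3) with $v_k=g_k(0)$. ∎

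One may also require the $q_k$ to depend on $x$ alone, as in the type I form. Consider this in continuous time with simplified transformations. In (3.5) we must then take $q_{kl}\in R_{l-1}$. After renaming $\gamma_{l+1}$ as $\gamma_l$, this is exactly (3.5) with $N=n$ and $l_0=0$. The subsequent proofs use only (3.5) and the fact that the invariants can be prescribed linearly, so they apply unchanged. The minimum then always satisfies $c(c+1)<2n$, and generically it is the least $c$ with $2c(c+1)\ge n$.

## 5. Algorithms and examples

**Algorithm 5.1.** Computation of a form (1.3), in continuous or discrete time.

- **Step 1.** Compute the $\gamma_l$ from (3.1), the spaces $\Omega_\kappa$, and the border rank $\beta$ from Theorem 3.6.
- **Step 2.** Take $\beta+1$ balanced lengths with sum $N$, and independent Gaussian random heads $h_i\in\Omega_{\kappa_i}$. If they give a chain basis, go to Step 4.
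- **Step 3.** Otherwise, build a chain basis by rule (4.1).
- **Step 4.** Let the $v_k$ be a basis of the annihilator of the associated space, with last entry zero if $N=n$. Solve the linear equations (3.5), and put $q_k=\sum_{l=l_0}^{N-2}\pi^{n-l}q_{kl}(\lambda)$.
- **Step 5.** Read $P_1$ and $Q$ from (3.4), and compute $P_2,\dots,P_n$ from (3.3).

Whenever Step 2 succeeds, the resulting form has minimal $c$. For a generic system it succeeds with probability one, because by Theorem 3.7(b) the determinant being tested is a nonzero polynomial in the heads. The output of Step 3 satisfies the bounds of Theorem 4.1.

Both examples use simplified transformations, and terms of order three are omitted.

**Example 1.** Find a minimal form of the following type I system, which has four independent nonlinearities:
$$
\begin{aligned}
&\dot\xi_1=\xi_2+\xi_6^2,&&\dot\xi_2=\xi_3+\xi_4^2,&&\dot\xi_3=\xi_4+\xi_7^2,&&\dot\xi_4=\xi_5+\xi_5^2,\\
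&\dot\xi_5=\xi_6+\xi_6^2,&&\dot\xi_6=\xi_7,&&\dot\xi_7=\mu.
\end{aligned}
$$

*Solution.* Here $N=8$, and the nonzero invariants are
$$
\gamma_1=(0,0,1,0,0,0),\quad\gamma_2=(1,0,0,0,1),\quad\gamma_3=(0,0,0,1),\quad\gamma_4=(0,1,0).
$$
The space $\Omega_4$ is spanned by $z^3$ and $1-z^4$, which are the heads of a chain basis with lengths $4,4$. Step 4 gives $v=(0,0,1,0,0,0,1)^T$ and $q=\pi^6+\lambda^2\pi^5+\lambda^3\pi^4+\lambda\pi^3$. So the system has rank one and is equivalent to
$$
\dot x=Ax+b\nu+v\,\bigl(3x_7^2+6x_6x_7+2x_4x_5+2(x_5+x_6)\nu\bigr).
$$
The transformation is
$$
\begin{aligned}
&P_1=P_5=-x_5^2,\qquad P_2=P_6=-2x_5x_6-x_6^2,\qquad P_4=0,\\
&P_7=-2(x_6^2+x_5x_7+x_6x_7),\qquad P_3=P_7-x_4^2,\qquad Q=-x_7^2-2x_4x_5.
\end{aligned}
$$
∎

**Example 2.** Find the rank of the discrete system
$$
\sigma\xi_1=\xi_2+2\xi_1\mu,\qquad\sigma\xi_2=\xi_3+2\xi_1\xi_3+2\varepsilon\xi_1\mu,\qquad\sigma\xi_3=\mu.
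$$

*Solution.* Here $N=4$, $2\xi_1\mu=\pi^3-3\pi\lambda$ and $2\xi_1\xi_3=\pi^2-2\lambda$. The invariants are $\gamma_0=(1,\varepsilon,0)$, $\gamma_1=(0,1)$ and $\gamma_2=(-3\varepsilon)$.

With $c=1$, equation (3.5) for $l=0$ forces $v$ to be a nonzero multiple of $(1,\varepsilon,0)^T$. The equation for $l=2$ is then solvable. The equation for $l=1$ requires $(0,1)$ to lie in the span of $(1,\varepsilon)$ and $(\varepsilon,0)$. Hence the rank is one for $\varepsilon\ne0$. For $\varepsilon=0$ the rank is two, while the border rank is one. ∎

## 6. Conclusions

A linearly controllable single-input system has about $n^2/2$ quadratic invariants, but up to second order they can always be carried by fewer than $\sqrt{2N}$ scalar nonlinearities. We determined the minimal number for generic systems, and the border rank for all systems. Once quadratic forms are written in the variables $\lambda$ and $\pi$, the continuous and discrete problems differ only in the presence of $\gamma_0$.

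We have not determined the largest rank exactly. It lies between $(\frac12\ln5-o(1))\sqrt N$ and $\sqrt{2N}$. For a nongeneric system, Theorem 3.5 characterizes the rank, but Algorithm 5.1 is not guaranteed to attain it. Systems with several inputs and terms of higher order are not covered by these results.
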